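# On Natural Computational Separations Between Multimodal and Unimodal Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Karchmer (ICML '24) constructed an average-case learning task that is easy with two modalities and hard with one. He also proved that every such separation with binary labels yields key agreement, and suggested that separations are confined to pathological data. His own task is modelled on an encryption scheme and has long labels. This leaves two questions: does any binary-label separation exist, and can a separation be natural?

We answer both with one task, assuming subexponential hardness of Module-LWE and hardness of LPN with very low noise. The features come from a mixture of random low-dimensional clusters with a vanishing fraction of outliers. The label is a noisy parity, and the second modality names the cluster. Without that modality, no efficient learner beats random guessing by a noticeable amount. With a *single bit* of it per training example, an efficient learner recovers the target exactly. Lattices appear only in the proof, which shows that a cluster of dimension $o(n)$ and inverse-polynomial weight can be hidden among uniform points of $\mathbb F_2^n$.

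## 1 Introduction

A caption often says little more than what kind of object an image shows. Such a category tag is about the simplest second modality there is. If the label to be predicted depends on the image alone, the tag adds no evidence about the labelling rule. It can still tell the learner which examples belong together.

Lu (2023, 2024) began the formal comparison of multimodal and unimodal learning, and proved a worst-case computational separation. Karchmer (2024) proved an average-case one. In his task each label has $n+1$ bits. These bits form a small ciphertext, which the second modality decrypts, one example at a time. His main theorem, that a separation implies key agreement, is proved for *binary* labels, and he gives no task that meets its hypothesis. Both authors ask for more natural examples. We therefore study the following question.

> *Can an ordinary second modality make an ordinary binary classification problem super-polynomially easier?*

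We show that it can, under two assumptions. Both are taken against circuits.

**Definition 1.1 (LPN$_\beta$).** Let $w\in\mathbb F_2^n$ be uniform and let $\theta=(\log_2 n)^{1+\beta}/n$. A sample is $(y,\langle w,y\rangle+b)$, where $y$ is uniform and $b\sim\mathrm{Ber}(\theta)$. The assumption says that polynomial-size circuits given polynomially many samples find $w$ with negligible probability.

**Definition 1.2 (MLWE$_\gamma$).** Let $k$ be a power of two and let $R=\mathbb Z[X]/(X^k+1)$. Let $q$ be the product of the $r=\lceil k^\gamma\rceil$ smallest primes $p>k^6$ with $p\equiv1\pmod{2k}$, and put $R_q=R/qR$. For a uniform secret $s\in R_q^k$, a sample is $(a,\langle a,s\rangle+e)$ with $a\in R_q^k$ uniform. The coefficients of $e\in R$ are independent discrete Gaussians of width $k^2$, truncated to $[-k^3,k^3]$. The assumption says that, for each constant $C$ and all large $k$, no circuit of size $k^{Ck}$ distinguishes such samples from uniform ones with advantage $k^{-Ck}$.

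Throughout, we assume LPN$_\beta$ and MLWE$_\gamma$ for some constants $0<2\beta<\gamma<1$.

**Theorem 1.3 (Informal).** *Consider learning a noisy parity when the features come from a mixture of random clusters in $\mathbb F_2^n$ with a vanishing fraction of outliers. From features and labels, no polynomial-time learner achieves error $1/2-1/\mathrm{poly}(n)$. If each training example also carries its cluster name, or just one fixed Boolean function of that name, then every parity can be recovered exactly in polynomial time.*

The main step concerns unlabelled data.

**Theorem 1.4 (Informal).** *For every $\delta>0$, a random cluster of dimension $O(n/\log^3 n)$ and weight $n^{-\delta}$, mixed with uniform points of $\mathbb F_2^n$, cannot be detected in polynomial time.*

**Reading Theorem 1.3.** The advantage is purely computational. Features and tags are independent of the target, and the likelihood of the labels does not involve the tags. The posterior distribution of the target is therefore the same with and without them.

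The theorem also limits what can be inferred from Karchmer's key agreement theorem. That theorem applies to our task. Yet the task contains no encryption, its target is independent of the clusters, and no efficient test can tell its features from uniform ones. A distribution can support cryptography without being designed for it or being recognizable as such.

Part of Karchmer's interpretation does survive. Our learner uses Gaussian elimination, and a statistical query learner can never witness a binary-label separation (Appendix C).

**On the assumptions.** Our noise rate is lower than the $n^{-1/2}$ of Karchmer (2024), so our LPN assumption is stronger. Noise rates $\mathrm{polylog}(n)/n$ are used by Brakerski et al. (2019) and Abram et al. (2025).

Module-LWE is a standard lattice problem (Langlois and Stehlé, 2015). In total dimension $N=k^2$, we assume hardness against time $2^{O(\sqrt N\log N)}$. The best attacks we know for this modulus take time $2^{N^{1-\gamma/2-o(1)}}$. The same hardness for Ring-LWE in degree $N$ would suffice: write $\mathbb Z[Y]/(Y^N+1)$ as a free $R$-module with $X=Y^k$, and keep one component of each noisy product.

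**On the size of the gap.** The separation is super-polynomial but at most quasi-polynomial. A unimodal learner succeeds in time $n^{O(\log n)}$ by guessing a basis of correctly labelled examples.

### 1.1 The Construction: Main Ideas

**Theorem 1.3.** A one-bit label cannot hold a ciphertext, so the learner has to combine independent examples. Gaussian elimination writes one feature vector as a sum of about $n/2$ others. At noise rate $\log^2n/n$, the sum of their labels is useless. Inside a cluster of dimension $n/\log^3n$ the sums are much shorter, and they are usually noise-free. The tag tells the learner where to find these short sums. The difficulty is to prove that nobody can find them without it.

**Theorem 1.4.** LPN itself hides a subspace of codimension one, namely the span of the noise-free samples. Stacking independent instances raises the codimension. However, they are all noise-free with inverse-polynomial probability only while the codimension is $o(n)$. We need the *dimension* to be $o(n)$. This calls for many hidden linear constraints that are all switched on by one event.

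Module-LWE supplies such an event. Take $k\approx\log n/\log\log n$. The Chinese remainder theorem splits a sample into about $k^{1+\gamma}$ slots, each described by $O(\log n)$ bits. The error has only $k$ small coefficients, so it is zero with probability at least $n^{-\delta}$. When it is zero, every slot lies in its own secret hyperplane.

We use each slot as an address in a table of random vectors, and add up the vectors addressed. If the error is zero, only a small part of each table can be reached, and the sum lies in a low-dimensional cluster. If the error is nonzero, a norm bound shows that most slots miss their hyperplanes. The addresses then range over large sets, and LPN makes the sum pseudorandom, even given the tables and the secret. Module-LWE samples thus turn into a cluster with pseudorandom outliers, while uniform samples turn into pseudorandom points.

### 1.2 Related Work

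The closest work is Karchmer (2024), whose definitions we use. His model coincides with learning using privileged information (Vapnik and Vashist, 2009), and his key agreement protocol builds on Pietrzak and Sjödin (2008). Bokov et al. (2026) obtain advantages from privileged information computed by a quantum device, using labels that contain ElGamal-type ciphertexts. We know of no published binary-label separation in Karchmer's sense.

Dodis, Kalai and Lovett (2009) introduced the hardness of learning a subspace among uniform outliers as an assumption. Chen, Ishai, Mour and Rosen (2025) use a conjecture of this kind for private information retrieval. Chen, De and Vijayaraghavan (2021) note that codimension one captures LPN. They give a polynomial-time algorithm when the weights are constant and the dimension ratio is bounded below one. Theorem 1.4 gives hardness by reduction at dimension ratio $o(1)$. Our inliers are not uniform in their span, so we do not prove those conjectures as stated.

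Several ingredients are borrowed. Applebaum, Barak and Wigderson (2010) decrypt by using a hidden set of examples that involves few variables. Bangachev et al. (2024) treat short blocks of an LWE sample as indices. Lemma 4.2 concerns regular syndrome decoding, for which Liu et al. (2024) give related reductions. Its search-to-decision step follows Impagliazzo and Naor (1996) and Fischer and Stern (1996). The new steps are the use of a vanishing ring error to hide a cluster, and the resulting separation.

## 2 Technical Overview

### 2.1 Average-Case Bimodal Learning

A task $\mu=(\chi,\eta,\zeta)$ has three parts. The first is a distribution $\chi$ on $\mathcal X$. The others are distributions $\eta$ and $\zeta$ over probabilistic maps $\phi:\mathcal X\to\mathcal Y$ and $\psi:\mathcal Y\to\mathcal Z$. An instance $\rho\sim\mu$ is obtained by drawing $\phi$ and $\psi$ independently. Its examples are independent triples
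$$x\sim\chi,\qquad y=\phi[x],\qquad z=\psi[y].$$

We always have $\mathcal Z=\{0,1\}$, and risk means probability of misclassification. A bimodal learner trains on triples and must predict $z$ from $y$ alone. A unimodal learner trains and predicts with just one of $x$ and $y$. Hypotheses are circuits, possibly randomized.

### 2.2 Computational Separations

**Definition 2.1 (Karchmer, 2024).** A task $\mu$ is a *super-polynomial computational separation* if both conditions below hold.

- For some polynomial $P$, a bimodal learner running in time $P(n)$ achieves risk at most $1/2-1/P(n)$ with probability at least $1/P(n)$.
- For every polynomial $T$, either modality, and all large $n$, a unimodal learner running in time $T(n)$ achieves risk at most $1/2-1/T(n)$ with probability at most $1/T(n)$.

### 2.3 Conventions and Cited Results

We write $\approx$ for indistinguishability by polynomial-size circuits, and $\mathcal U$ for the uniform distribution on $\mathbb F_2^n$. A distribution with hidden random parameters is *pseudorandom* if any polynomial number of samples, drawn with the same parameters, is indistinguishable from uniform. All inequalities are for large $n$. We ignore exponentially small errors in sampling biased coins.

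We use three published results.

1. **Decisional LPN** (Katz, Shin and Smith, 2010, Lemma 1). If the LPN secret is hard to find, then LPN samples are pseudorandom. Adding noise extends this to any larger noise rate up to $1/2$.
2. **Goldreich–Levin** (1989). Let $u\in\mathbb F_2^M$ and $v$ be jointly distributed. Suppose an efficient algorithm predicts $\langle g,u\rangle$ from $v$ and a uniform $g$ with probability $1/2+\varepsilon$. Then $u$ can be found from $v$ in time polynomial in the input length and $1/\varepsilon$, with probability $(\varepsilon/M)^{O(1)}$.
3. **Linnik's theorem, quantitative form** (Iwaniec and Kowalski, 2004, Corollary 18.8). There is a constant $C_0$ such that, for large $m$ and $B\ge m^{C_0}$, there are $\Omega(B/(m^{3/2}\log B))$ primes $p\le B$ with $p\equiv1\pmod m$. Hence the primes in Definition 1.2 are at most $k^{c_0}$, for an absolute constant $c_0$.

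## 3 A Separation for Binary Classification

### 3.1 Construction of the Task

Fix a constant $\delta\in(0,1/2]$. Put $L=\log_2n$ and
$$t=\lceil L^2\rceil,\qquad K=\lfloor n/L^5\rfloor,\qquad J=\lceil n^{2\delta}\rceil,\qquad \tau=L^2/n.$$

A *dictionary* $D$ consists of $t$ codebooks, each containing $K$ independent uniform vectors $D[j,i]\in\mathbb F_2^n$. Its *cluster* $\mathcal P_D$ is the distribution of
$$D[1,i_1]+\dots+D[t,i_t],\qquad i_1,\dots,i_t\text{ independent and uniform in }[K].$$
Thus an object has $t$ attributes, and the value of each attribute contributes one vector. This is the $\mathbb F_2$ version of a familiar factorial model (Hinton and Zemel, 1993).

An instance consists of independent dictionaries $D_1,\dots,D_J$ and a uniform target $w\in\mathbb F_2^n$. Examples are drawn as follows.

- **Category.** With probability $n^{-\delta}$ set $c=0$. Otherwise choose $c$ uniformly from $[J]$.
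- **Features.** If $c=0$, draw an outlier $y\sim\mathcal U$. Otherwise draw $y\sim\mathcal P_{D_c}$.
- **Label.** Set $z=\langle w,y\rangle+b$, where $b\sim\mathrm{Ber}(\tau)$ is independent.

Put $d=tK-t+1$ and $J_0=\lfloor n/d\rfloor-1$. Then $d\le 2n/L^3$ and $J_0=\Theta(L^3)\le J$. Call an example *marked* if $1\le c\le J_0$.

In the task $\mu_{\rm tag}$ the second modality is $x=c$. In the task $\mu_{\rm bit}$ it is the bit that says whether the example is marked. Both tasks have the form of Section 2.1 and are efficiently samplable: $\phi$ holds the dictionaries and samples $y$ given $x$, while $\psi$ holds $w$.

**Theorem 3.1 (Separation).** *Assume LPN$_\beta$ and MLWE$_\gamma$ for some $0<2\beta<\gamma<1$. For every $\delta\in(0,1/2]$, both $\mu_{\rm tag}$ and $\mu_{\rm bit}$ are super-polynomial computational separations.*

*Proof.* Theorem 3.3 gives the first condition of Definition 2.1, and Theorem 3.4 gives the second. ∎

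### 3.2 An Efficient Bimodal Learner

The learner only needs to know which examples are marked, so it works for both tasks. It chooses every basis greedily from the feature vectors indicated, without looking at labels. If some step is impossible, it outputs an arbitrary hypothesis.

> **Algorithm 1.** Input: $2n+1$ batches of $n^3$ examples each.
>
> 1. From the marked features of the first batch, select a basis $B$ of their span.
> 2. In each of the next $n$ batches, select a basis $B'$ in the same way. Write each $v\in B$ as a sum of members of $B'$, and record the sum of their labels as a vote for $v$. Let $\hat z(v)$ be the majority vote.
> 3. In each of the last $n$ batches, extend $B$ to a basis of $\mathbb F_2^n$ using features from that batch. Find the parity that agrees with $\hat z$ on $B$ and with the observed labels on the added vectors.
> 4. Output the parity found most often.

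Call a vector of $\mathbb F_2^{tK}$ a *selector* if each of its $t$ blocks of length $K$ contains exactly one 1. The selectors span the space $W$ of vectors whose blocks all have the same parity, which has dimension $d$. View $D_c$ as an $n\times tK$ matrix. Cluster $c$ is then the image of a random selector, and it lies in $V_c=D_cW$.

**Lemma 3.2.** *Except with negligible probability, $4tK$ independent uniform selectors span $W$.*

The proof is in Appendix A.

**Theorem 3.3.** *Algorithm 1 runs in polynomial time. For every $w$, it outputs $w$ except with negligible probability over the dictionaries and the examples. Its risk is then the optimal value $\tau$.*

*Proof.* The images of a fixed basis of $W$ under $D_1,\dots,D_{J_0}$ are $J_0d\le n-d$ independent uniform vectors. Except with probability $2^{-d}$, they are linearly independent. In that case the sum
$$V=V_1\oplus\dots\oplus V_{J_0}$$
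is direct and has codimension less than $2d$.

Each cluster has weight at least $1/(2n)$, and the outliers have weight at least $n^{-1/2}$. By Chernoff bounds, every batch contains at least $4tK$ examples from each cluster and at least $2n$ outliers, except with negligible probability. By Lemma 3.2 and a union bound, we may also assume that the marked features of every batch span $V$, and that its outliers span $\mathbb F_2^n$.

Condition on dictionaries, categories and features with these properties. All bases are now fixed, and the label noises are still independent.

Each $v\in B$ lies in a single $V_c$, and so does each member of $B'$. Since the sum is direct, the expansion of $v$ uses only the $d$ members of $B'$ in its own $V_c$. A vote is therefore wrong with probability at most $d\tau\le2/L$. Votes from different batches are independent. So, except with probability $ne^{-\Omega(n)}$, we have $\hat z(v)=\langle w,v\rangle$ for all $v\in B$.

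Each batch in Step 3 adds fewer than $2d$ vectors. Their labels are all correct with probability at least $1-4/L$, and in that case the batch returns $w$. Hence more than half of these batches return $w$, except with probability $e^{-\Omega(n)}$. ∎

### 3.3 Hardness for Unimodal Learners

**Theorem 3.4.** *Under the assumptions of Theorem 3.1, the pairs $(y,z)$ are pseudorandom, and both tasks satisfy the second condition of Definition 2.1.*

The proof uses Theorem 4.1, which is proved in the next section. That theorem says that $\alpha\mathcal P_D+(1-\alpha)\mathcal U$ is pseudorandom whenever $\alpha\le n^{-\delta}$.

*Proof.* Replace the $J$ clusters by $\mathcal U$, one at a time. At step $c$, consider cluster $c$ together with the original outliers. Within this part of the mixture, the cluster has relative weight
$$\alpha=\frac{(1-n^{-\delta})/J}{n^{-\delta}+(1-n^{-\delta})/J}\le\frac{n^\delta}{J}\le n^{-\delta}.$$
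A reduction can generate the rest of the mixture itself, because the dictionaries are independent. So Theorem 4.1 makes consecutive steps indistinguishable, and the features are pseudorandom.

The target is independent of the features, so a reduction can also choose $w$ and attach the labels. The pairs $(y,z)$ are thus indistinguishable from LPN samples of noise rate $\tau\ge\theta$. These are pseudorandom by decisional LPN.

Suppose a learner on $(y,z)$ achieved risk at most $1/2-1/T$ with probability more than $1/T$, for infinitely many $n$. Run it, test its hypothesis on $nT^2$ fresh pairs, and accept if the empirical error is at most $1/2-1/(2T)$. By Hoeffding's inequality, this test accepts real pairs with probability at least $1/T-e^{-n/2}$. It accepts uniform pairs with probability at most $e^{-n/2}$. This contradicts pseudorandomness.

Prediction from $x$ fails even with unlimited time. Let $b_c=\mathbb E[(-1)^{\langle w,y\rangle}\mid c]$. For $w\ne0$ we have $b_0=0$. For $c\ge1$,
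$$b_c=\prod_{j=1}^t\Big(\frac1K\sum_{i=1}^K(-1)^{\langle w,D_c[j,i]\rangle}\Big),\qquad\text{so}\qquad \mathbb E_{D_c}[b_c^2]=K^{-t}.$$
Except with probability $2^{-n}+JK^{-t/2}$, every $|b_c|$ is at most $K^{-t/4}$. Then every predictor based on $c$, and hence every predictor based on $x$, has risk at least $1/2-K^{-t/4}$. ∎

## 4 Hidden Clusters from Module-LWE

**Theorem 4.1 (A cluster cannot be detected).** *Assume LPN$_\beta$ and MLWE$_\gamma$ for some $0<2\beta<\gamma<1$. For every constant $\delta>0$ and every $\alpha=\alpha(n)\le n^{-\delta}$, the distribution*
$$\mathcal M_\alpha=\alpha\mathcal P_D+(1-\alpha)\mathcal U$$
*with a hidden random dictionary $D$ is pseudorandom.*

LPN enters the proof only through the next lemma, which is proved in Appendix B. Put $t_0=\lceil L^{1+2\beta}\rceil$.

**Lemma 4.2 (Sums from large tables).** *Assume LPN$_\beta$. Let $A=(A_1,\dots,A_{t_0})$ be tables of independent uniform vectors of $\mathbb F_2^n$, each with between $n$ and $\mathrm{poly}(n)$ entries. Let $i_j$ be independent uniform addresses in these tables. Then*
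$$\Big(A,\ \sum_jA_j[i_j]\Big)\approx(A,\ \mathcal U).$$

### 4.1 The Reduction

**Parameters.** Put $c_1=\max\{2c_0,4/\delta\}$, and let $k$ be the largest power of two with $k^{c_1k}\le n$. Then $n=k^{O(k)}$ and $k=\Theta(L/\log L)$. Take $R$, $q$ and $r$ from Definition 1.2, and put $\ell=rk=L^{1+\gamma-o(1)}$. For every prime $p\mid q$,
$$4t_0\le\ell\le t,\qquad p^k\le\sqrt n\le K,\qquad k^6K\ge2n.\tag{1}$$
An error coefficient takes at most $k^4$ values, of which zero is the most likely. Therefore
$$\alpha_0:=\Pr[e=0]\ge k^{-4k}\ge n^{-\delta}.\tag{2}$$

**Slots.** Modulo each prime $p\mid q$, the polynomial $X^k+1$ has $k$ distinct roots. Evaluation at all these roots gives an isomorphism
$$R_q\cong\prod_{j=1}^{\ell}\mathbb F_{p_j},\qquad f\mapsto(f^{(1)},\dots,f^{(\ell)}),$$
in which each prime occurs $k$ times. We call $f^{(j)}$ the $j$-th *slot* of $f$, and we apply this notation to vectors entrywise.

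**Lemma 4.3.** *If $e\in R$ is nonzero and has coefficients in $[-k^3,k^3]$, then fewer than $k$ of its slots are zero.*

*Proof.* The polynomial $X^k+1$ is irreducible, so $R/eR$ is finite. Its size is $\prod_\omega|e(\omega)|\le k^{4k}$, where $\omega$ ranges over the complex roots of $X^k+1$. If $m$ slots vanish, then $R/eR$ maps onto the product of the corresponding $m$ fields. That product has at least $k^{6m}$ elements, so $m\le2k/3$. ∎

**Tables.** For $j\le\ell$, put $g_j=\lfloor K/p_j^k\rfloor$ and $K_j=g_jp_j^k$. By (1), $K/2\le K_j\le K$. Define the address set
$$\Omega_j=\big(\mathbb F_{p_j}^{k+1}\times[g_j]\big)\sqcup P_j,$$
where $P_j$ is a set of $K-K_j$ padding addresses. For $\ell<j\le t$, put $K_j=0$ and $\Omega_j=P_j$, with $|P_j|=K$. The padding will make every codebook have exactly $K$ entries.

The reduction draws tables $A_j:\Omega_j\to\mathbb F_2^n$ once, with independent uniform entries. Their total size is polynomial in $n$. It then applies the following map to each sample, with fresh coins.

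> **Algorithm 2.** The map $\Gamma_A(a,b)$, for $(a,b)\in R_q^k\times R_q$.
>
> 1. Independently for each $j\in[t]$, declare $j$ *live* with probability $K_j/K$.
> 2. If $j$ is live, choose uniform $\lambda_j\in\mathbb F_{p_j}^{*}$ and $h_j\in[g_j]$. Set $i_j=\big((\lambda_ja^{(j)},\lambda_jb^{(j)}),h_j\big)$.
> 3. If $j$ is not live, choose $i_j$ uniformly from $P_j$.
> 4. Output $\sum_{j=1}^tA_j[i_j]$.

### 4.2 Analysis

We apply Lemma 4.2 in the following form.

> $(\ast)$ Let side information $\sigma$ and addresses $(i_j)$ be jointly independent of $A$. Suppose that, except with negligible probability over $\sigma$, the addresses are independent given $\sigma$, and at least $t_0$ of them are each uniform on a set of size at least $n$. Then $(\sigma,A,\sum_jA_j[i_j])\approx(\sigma,A,\mathcal U)$.

To see this, take a distinguisher and fix, by averaging, a value of $\sigma$ with the stated property. Choose $t_0$ of the large sets. Fix the other addresses, and all table entries outside the chosen sets, again by averaging. What remains contradicts Lemma 4.2, up to the addition of a known vector.

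**Lemma 4.4 (Uniform inputs).** *On polynomially many uniform inputs, the outputs of $\Gamma_A$ are indistinguishable from uniform vectors.*

*Proof.* For one sample, let $\sigma$ be its set of live indices. Each $j\le\ell$ is live with probability at least $1/2$. So at least $\ell/4\ge t_0$ indices are live, except with probability $e^{-\Omega(\ell)}$. This is negligible because $\ell=\omega(\log n)$.

Given $\sigma$, the addresses are independent. Each live address is uniform on a set of size $p_jK_j\ge n$, by (1). By $(\ast)$, the output is indistinguishable from uniform given $A$. The other outputs can be generated from $A$, so we may replace the outputs one at a time. ∎

**Lemma 4.5 (Module-LWE inputs).** *On polynomially many Module-LWE samples, the outputs of $\Gamma_A$ are indistinguishable from samples of $\mathcal M_{\alpha_0}$ with a random dictionary.*

*Proof.* For $j\le\ell$, the secret $s$ defines a hyperplane
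$$I_j=\{(u,v)\in\mathbb F_{p_j}^k\times\mathbb F_{p_j}:\ v=\langle u,s^{(j)}\rangle\}.$$
Condition on $s$ and on the error $e$ of one sample. The vectors $a^{(j)}$ are independent and uniform, and
$$\lambda_jb^{(j)}-\langle\lambda_ja^{(j)},s^{(j)}\rangle=\lambda_je^{(j)}.$$
The vector $\lambda_ja^{(j)}$ is uniform and independent of $\lambda_j$. So the scaled slots are independent. The $j$-th is uniform on $I_j$ if $e^{(j)}=0$, and uniform on the complement of $I_j$ otherwise.

*Suppose $e=0$.* Put $S_j=(I_j\times[g_j])\sqcup P_j$ for $j\le\ell$, and $S_j=P_j$ for $j>\ell$. Each $S_j$ has exactly $K$ elements. By the choice of the probability $K_j/K$, the addresses $i_j$ are independent and uniform on the sets $S_j$. Let $D$ be the dictionary whose $j$-th codebook is the restriction of $A_j$ to $S_j$. The output is then distributed exactly as $\mathcal P_D$. The dictionary $D$ is the same for all samples. It is uniform because $A$ is independent of $s$.

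*Suppose $e\ne0$.* Let $\sigma$ consist of $s$, $e$ and the live set. By Lemma 4.3, more than $\ell-k=(1-o(1))\ell$ slots of $e$ are nonzero. Except with probability $e^{-\Omega(\ell)}$, at least $\ell/4\ge t_0$ of these slots are live. Given $\sigma$, each of their addresses is uniform on a set of size
$$(p_j-1)K_j\ge k^6K/2\ge n.$$
By $(\ast)$, the output is indistinguishable from uniform even given $A$ and $s$.

Anyone who holds $A$ and $s$ can generate all the other samples, together with their errors. We may therefore replace the outputs with $e\ne0$ by uniform vectors, one at a time. After these replacements, each output independently comes from $\mathcal P_D$ with probability $\alpha_0$, and from $\mathcal U$ otherwise. ∎

*Proof of Theorem 4.1.* Since $n=k^{O(k)}$, MLWE$_\gamma$ rules out distinguishers of size $\mathrm{poly}(n)$ and advantage $1/\mathrm{poly}(n)$. The reduction has size $\mathrm{poly}(n)$ and does not use $s$. Combining this with Lemmas 4.5 and 4.4 gives, for any polynomial number of samples,
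$$\mathcal M_{\alpha_0}\ \approx\ \Gamma_A(\text{Module-LWE})\ \approx\ \Gamma_A(\text{uniform})\ \approx\ \mathcal U.$$
By (2), $\alpha\le\alpha_0$. Keep each sample with probability $\alpha/\alpha_0$, and otherwise replace it by a uniform vector. This sends $\mathcal M_{\alpha_0}$ to $\mathcal M_\alpha$ and preserves $\mathcal U$. ∎

## 5 Conclusion

Under Module-LWE and very-low-noise LPN, super-polynomial multimodal advantages exist for binary classification. They occur in a plain mixture model, where the second modality is one bit about the category of an example. That bit adds no evidence about the target. Its value is that it exposes low-dimensional structure which is hard to find from the features.

**Future work.** Our gap is at most quasi-polynomial, and we do not know whether a subexponential gap follows from standard assumptions. We also do not know whether either of our assumptions suffices alone. Finally, our feature distribution has hidden parameters, as Karchmer's model allows. It would be interesting to find a binary-label separation in which the map between the modalities is public.

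## A Proof of Lemma 3.2

If the selectors fail to span $W$, then some nonzero linear functional $f$ on $W$ vanishes on all of them. On the selector with positions $(i_1,\dots,i_t)$, we can write
$$f=f_0+\sum_j\mathbf 1[i_j\in B_j],\qquad f_0\in\mathbb F_2,\quad B_j\subseteq[K].$$
By complementing sets and adjusting $f_0$, we may assume that $|B_j|\le K/2$ for all $j$. Put $a=\sum_j|B_j|$.

If $a=0$, then $f$ is constant on selectors. Since $f$ is nonzero, it vanishes on none of them. If $a\ge1$, a random selector satisfies
$$\Pr[f=0]\le\frac{1+\prod_j(1-2|B_j|/K)}2\le\frac{1+e^{-2a/K}}2\le e^{-\min(a/K,\,1)/2}.$$
The last step holds because $\ln\frac{1+e^{-2v}}2$ is convex and decreasing in $v$, equals $0$ at $v=0$, and is below $-1/2$ at $v=1$.

There are at most $2(tK)^a$ functionals with a given value of $a$, and at most $2^{tK}$ in total. The failure probability for $4tK$ selectors is therefore at most
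$$2\sum_{a=1}^K\big(tKe^{-2t}\big)^a+2^{tK}e^{-2tK}.$$
This is negligible, since $tK\le n$ and $t\ge L^2$. ∎

## B Proof of Lemma 4.2

Put $b=\lceil2n/t_0\rceil$ and $M=t_0b$, so that $M\ge2n$ and $b+1\le n$. Divide $[M]$ into $t_0$ blocks of length $b$. For $u\sim\mathrm{Ber}(\theta)^M$, let $E$ be the event that each block contains at most one 1. Since $b\theta\le3L^{-\beta}$,
$$\Pr[E]\ge\big(1-(b\theta)^2/2\big)^{t_0}\ge e^{-O(L)}=n^{-O(1)}.\tag{3}$$
Let $\nu$ be the law of $u$ given $E$. Then $\nu(0)\le e^{-\theta M}/\Pr[E]$, which is negligible. Let $H$ be a uniform $n\times M$ binary matrix.

**Step 1: it is hard to find $u\sim\nu$ from $(H,Hu)$.** Suppose an algorithm does so with non-negligible probability. By (3), it also does so for $u\sim\mathrm{Ber}(\theta)^M$.

Take an LPN instance $(G,Gw+u)$ with $G\in\mathbb F_2^{M\times n}$. Choose $H$ uniformly among the rank-$n$ matrices with $HG=0$. Such matrices exist because $M\ge2n$. The law of $H$ is invariant under invertible column operations, so $H$ is uniform among all rank-$n$ matrices. It is thus within statistical distance $2^{-n}$ of uniform, and it is independent of $u$.

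Compute $H(Gw+u)=Hu$ and recover $u$. Then solve for $w$, which is possible unless $G$ has deficient rank, an event of probability at most $2^{-n}$. This contradicts LPN$_\beta$.

**Step 2: $(H,Hu)\approx(H,\mathcal U)$ for $u\sim\nu$.** Suppose a test accepts $(H,Hu)$ with probability $p_u$ for fixed $u$, and accepts uniform pairs with probability $p_*$. Suppose that $\mathbb E_\nu[p_u]-p_*=\varepsilon$ is non-negligible. By negating the test, we may take $\varepsilon$ positive.

Given $(H,y=Hu)$ and $g\in\mathbb F_2^M$, choose a uniform $v\in\mathbb F_2^n$ and put $H'=H+vg^{\mathsf T}$. Predict $\langle g,u\rangle=0$ exactly when the test accepts $(H',y)$.

For fixed $u$ and $g$, the matrix $H'$ and the vector $v$ are independent and uniform, and
$$y=H'u+\langle g,u\rangle v.$$
So the test accepts with probability $p_u$ if $\langle g,u\rangle=0$, and with probability $p_*$ otherwise. For $u\ne0$ and uniform $g$, the prediction is correct with probability $1/2+(p_u-p_*)/2$. The overall advantage is $\varepsilon/2$, up to a negligible term. Goldreich–Levin now contradicts Step 1.

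**Step 3: passing to uniform addresses.** Let $H_j[1],\dots,H_j[b]$ be the columns of $H$ in block $j$, and put $H_j[0]=0$. A vector $u\sim\nu$ corresponds to indices $m_j\in\{0,\dots,b\}$, and $Hu=\sum_jH_j[m_j]$.

Given a challenge $(H,y)$, do the following independently for each $j$. Choose a uniform $\Delta_j\in\mathbb F_2^n$ and a uniform injection $\pi_j$ from $\{0,\dots,b\}$ into the addresses of table $j$. Set
$$A_j[\pi_j(m)]=H_j[m]+\Delta_j\qquad(0\le m\le b),$$
and fill the remaining entries uniformly. Output $A$ and $y'=y+\sum_j\Delta_j$.

For every fixed choice of the $\pi_j$ and $m_j$, the tables are uniform. The addresses $i_j=\pi_j(m_j)$ are therefore independent of $A$. They are also uniform and mutually independent. If $y=Hu$, then $y'=\sum_jA_j[i_j]$. If $y$ is uniform, then $y'$ is uniform and independent of $A$. The lemma follows from Step 2. ∎

## C Statistical Queries Cannot Witness a Separation

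This observation adapts the correlation argument of Blum et al. (1994). The main theorems do not depend on it.

**Proposition C.1.** *Let $\mu$ be an efficiently samplable task with binary labels, and let $T$ be a polynomial. Suppose a bimodal learner makes $T$ statistical queries of tolerance $1/T$. Suppose that, against every valid oracle, it achieves risk at most $1/2-1/T$ with probability at least $1/T$. Then $\mu$ is not a super-polynomial computational separation.*

*Proof.* Write labels as $\pm1$, and put $f_\psi(y)=\mathbb E[z\mid y]$. Fix $\phi$ and the learner's coins. Inner products below are taken under the law of $(x,y)$.

Each query has the form $g_0(x,y)+z\,g(x,y)$ with $|g|\le1$. Answering every query by $\mathbb E[g_0]$ determines $T$ functions $g$ and a final hypothesis, which we identify with its mean output. None of these $T+1$ functions depends on $\psi$.

Consider an oracle that gives these answers whenever they are valid. If the learner succeeds, then either one of the answers was invalid or this final hypothesis is good. In both cases one of the $T+1$ functions has correlation at least $1/T$ with $f_\psi$ in absolute value. Choosing $g$ uniformly among them, and averaging over $\phi$, $\psi$ and the coins, gives
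$$\mathbb E\langle g,f_\psi\rangle^2\ge\xi:=\frac1{(T+1)T^3}.$$

Let $\psi'$ be an independent draw from $\zeta$. By Cauchy–Schwarz,
$$\mathbb E_\psi\langle g,f_\psi\rangle^2=\big\langle g\otimes g,\ \mathbb E_\psi[f_\psi\otimes f_\psi]\big\rangle\le\big(\mathbb E_{\psi,\psi'}\langle f_\psi,f_{\psi'}\rangle^2\big)^{1/2}.$$
Jensen's inequality then gives $\mathbb E\langle f_\psi,f_{\psi'}\rangle^2\ge\xi^2$. So the unimodal learner that outputs $\psi'$ with a random sign achieves risk at most $1/2-\xi/4$ with probability at least $\xi^2/4$. ∎
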